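\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{\mathbb R}
\def\P{\mathcal P}
\def\eps{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\conv}{conv}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1: #2.}\ }
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Robustness of Discounted Mean-field Games\\ without Uniqueness of Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which stationary equilibria of a discrete-time discounted mean-field game survive small errors in the model. The games have continuous data, a compact action space and a locally compact state space. The nominal and perturbed models share growth and drift bounds, which are automatic for compact state spaces. We prove that a compact set of equilibrium state-measures is a limit of equilibrium sets of converging models if and only if it meets every open and closed part of the equilibrium set that has nonzero fixed point index. In particular, an isolated equilibrium state-measure is robust to errors in the cost and the dynamics if and only if its index is nonzero. Uniqueness, convexity and convergence of value iteration are not needed. For strongly convex games on compact spaces whose transitions are Lipschitz in the action in total variation, the same characterization holds when only the dynamics are perturbed. Under further regularity conditions and a local error bound, we obtain the sharp orders $\sqrt\delta$ for a model error $\delta$ and $1/n$ for state quantization at mesh $1/n$.
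\end{abstract}

\section{Introduction}

This paper asks which equilibria of a discounted mean-field game (MFG) persist when the model is slightly wrong. In a stationary MFG, a representative agent solves a Markov decision problem whose cost and dynamics depend on the distribution of the population. An equilibrium consists of such a distribution, called the state-measure, and an optimal policy that leaves it invariant. Models are estimated and discretized before they are solved, so an equilibrium is a reliable prediction only if nearby models have equilibria near it.

MFGs originate in the continuous-time work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. In discrete time, existence of equilibria is treated in \cite{JR,AJW,SBR}. A value iteration algorithm that converges under a contraction condition is given in \cite{AKS}.

Our starting point is the paper of Ayd{\i}n and Saldi \cite{AS}.\footnote{All references to \cite{AS} are to the arXiv version of October 2023. We have not compared it with the journal version.} Their main result, \cite[Theorem 2]{AS}, concerns transition probabilities $p_n\to p$. It assumes that the nominal model is Lipschitz and strongly convex with a unique equilibrium, and that value iteration converges in every model. It asserts that the resulting equilibria converge to the nominal one. Their Theorem 5 also varies the cost and does without the algorithm, but keeps uniqueness. Their Theorem 4 treats state quantization under a contraction condition. None of these results gives a rate.

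Several other works study the stability of MFGs. Approximation by finite-horizon games is analyzed in \cite{ABS}. For finite-state games in continuous time, Neumann \cite{Neu} shows that all stationary equilibria of a generic game are robust, and gives two sufficient conditions for the robustness of a given equilibrium. Structural stability of first-order MFGs is studied in \cite{BN}, and perturbations of stable solutions of a stationary MFG system in \cite{BLS}. The papers \cite{LZZZ,Wang} address a different question, in which the agents themselves optimize against a set of models. We know of no necessary and sufficient condition for robustness in this literature.

Our condition comes from fixed point theory. O'Neill \cite{ON} showed that the fixed point index decides which sets of fixed points survive all perturbations of a \emph{map}. Perturbations of a \emph{game} produce only some of these maps. In finite games, nonzero index implies robustness to payoff perturbations \cite{Ritz}, but the converse fails \cite{HH}. It is restored if duplicate strategies may be added \cite{GW,GLP}, and it holds for a special class of completely mixed equilibria \cite{Pahl}. We prove the converse for stationary MFGs with fixed state and action spaces. The main difficulty is that the space of state-measures is infinite dimensional, while the perturbation must be small at each state and action and the agents re-optimize in response to it.

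\subsection{Contributions}

We call an open and closed subset of the set of equilibrium state-measures a \emph{block}. Items 1 and 2 hold under continuity and common growth and drift bounds (Assumption~\ref{A1}).

\begin{itemize}
\item[1.] In Theorem~\ref{main}, we find all possible limits of the equilibrium sets of converging models. They are exactly the compact sets of nominal equilibrium state-measures that meet every block of nonzero index.
\item[2.] In Corollary~\ref{cor}, we replace the uniqueness hypothesis of \cite{AS} by a necessary and sufficient condition for robustness. We also show that every game has a robust connected component of equilibria. Example~\ref{ex} shows that some uniform tightness condition is needed: as stated, Theorems 2 and 5 of \cite{AS} fail on noncompact spaces.
\item[3.] In Theorem~\ref{dyn}, we prove the same characterization when only the transition probability is perturbed, as in \cite[Theorem 2]{AS}. Here the state space is compact, and we use the strong convexity and the regularity in the action that are assumed in \cite{AS}.
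\item[4.] In Section~\ref{secq}, the state space is compact. We show that the quantized games of \cite{AS}, when continuous, approximate every block of nonzero index. For strongly convex Lipschitz games with a local error bound, which include the contractive games of \cite{AS}, Theorem~\ref{rates} gives the sharp orders $\sqrt\delta$ and $1/n$.
\end{itemize}

\section{Mean-field Games}

The state space $X$ is a Polish space with at least two points and a metric $d\le1$. The action space $A$ is a compact metric space. The set $\P(X)$ of probability measures carries the weak topology, which is metrized by the Wasserstein distance $W_1$. We write $q(\varphi)=\int\varphi\,dq$.

A game is a triple $G=(p,c,\beta)$ of a transition probability $p:X\times A\times\P(X)\to\P(X)$, a cost $c:X\times A\times\P(X)\to\R$ of either sign, and a discount factor $\beta\in(0,1)$. The integral of $\varphi$ against $p(x,a,\mu)$ is written $p(\varphi|x,a,\mu)$. If $\varphi$ also depends on a state-measure, it is evaluated at the same $\mu$. We fix a continuous weight $w:X\to[1,\infty)$.

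\begin{assumption}\label{A1}
\begin{itemize}
\item[]
\item[a)] The maps $c$, $p$ and $p(w|\cdot)$ are continuous. There are constants $M,\lambda,b\ge0$ with $\lambda\beta<1$ such that
\[
|c(x,a,\mu)|\le Mw(x),\qquad p(w|x,a,\mu)\le\lambda w(x)+b.
\]
\item[b)] We have $\lambda<1$, and the sets $C_n=\{w\le n\}$ are compact.
\end{itemize}
\end{assumption}

Part (b) makes $X$ locally compact. Both parts are in force unless we say otherwise.

Functions $g_n$ converge \emph{continuously} to $g$ if $g_n(y_n)\to g(y)$ whenever $y_n\to y$. We write $G_n\to G$ if these games satisfy Assumption~\ref{A1} with common constants, $\beta_n\to\beta$, and $c_n\to c$, $p_n\to p$ and $p_n(w|\cdot)\to p(w|\cdot)$ continuously. Continuous convergence is also the notion used in \cite{AS}. For compact $X$ we take $w\equiv1$, $\lambda=0$ and $b=1$. Then Assumption~\ref{A1} only says that $c$ and $p$ are continuous, and $G_n\to G$ means uniform convergence.

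By \emph{dominated convergence} we mean the following fact \cite{Lan,Ser}. Suppose that $q_n\to q$ weakly on a Polish space, that measurable functions $g_n$ converge continuously to $g$, and that $|g_n|\le\omega$ for a continuous $\omega$ with $q_n(\omega)\to q(\omega)<\infty$. Then $q_n(g_n)\to q(g)$.

Choose $\alpha>\max(1,\lambda)$ with $\alpha\beta<1$. The weight $\tilde w=w+b/(\alpha-1)$ satisfies $p(\tilde w|\cdot)\le\alpha\tilde w$. So the Bellman operator is an $\alpha\beta$-contraction in the $\tilde w$-weighted supremum norm, and it preserves continuity by dominated convergence. Hence there is a unique continuous $Q$, bounded by a multiple of $w$, with
\[
Q(x,a,\mu)=c(x,a,\mu)+\beta p(V|x,a,\mu),\qquad V(x,\mu)=\min_aQ(x,a,\mu).
\]
We put $\gamma=Q-V\ge0$ and call $a$ \emph{optimal} at $(x,\mu)$ if $\gamma(x,a,\mu)=0$.

\begin{definition}
A stationary policy $\pi:X\to\P(A)$ and a measure $\mu\in\P(X)$ form a \emph{mean-field equilibrium} if $\nu=\mu\otimes\pi$ is concentrated on $\{\gamma(\cdot,\cdot,\mu)=0\}$ and $\mu=\int p(x,a,\mu)\,\nu(dx,da)$. The set of equilibrium state-measures $\mu$ is denoted by $E(G)$.
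\end{definition}

If $\mu$ is invariant for the state kernel $P$ of a policy, then $\mu(w\wedge k)\le\mu(P^tw\wedge k)$ and $P^tw\le\lambda^tw+b/(1-\lambda)$. Letting $t\to\infty$ and then $k\to\infty$ gives
\begin{equation}\label{mom}
\mu(w)\le b/(1-\lambda).
\end{equation}
For such $\mu$, the discounted cost of $\pi$ started from $\mu$ equals $\mu(V)+\nu(\gamma)/(1-\beta)$. Thus the definition agrees with that of \cite{AS}.

Let $F(\mu)$ be the set of measures $\int p(x,a,\mu)\,d\nu$, where $\nu$ has first marginal $\mu$ and is concentrated on $\{\gamma(\cdot,\cdot,\mu)=0\}$. This set is convex, and $E(G)=\{\mu:\mu\in F(\mu)\}$.

\section{Fixed Point Index for Mean-field Games}

We begin with a closedness property. The argument for the $Q$-functions is standard \cite{Lan,KY}.

\begin{lemma}\label{closed}
Let $G_n\to G$, where only Assumption~\ref{A1}(a) is required. Then $Q_n\to Q$ continuously. Suppose further that $\mu_n\to\mu$, $\tau_n\to0$, and that $\nu_n\in\P(X\times A)$ has first marginal $\mu_n$ and is concentrated on $\{\gamma_n(\cdot,\cdot,\mu_n)\le\tau_n\}$. Then $(\nu_n)$ is tight. If $\nu_n\to\nu$ along a subsequence, then $\nu$ is concentrated on $\{\gamma(\cdot,\cdot,\mu)=0\}$ and, along that subsequence,
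\[
\int p_n(x,a,\mu_n)\,d\nu_n\to\int p(x,a,\mu)\,d\nu\in F(\mu).
\]
\end{lemma}

\begin{proof}
Let $Q_n^k$ and $Q^k$ be the $k$-th Bellman iterates started from $0$. Minimization over the compact set $A$ preserves continuous convergence. By induction and dominated convergence, $Q_n^k\to Q^k$ continuously for each $k$. Since the constants are common, there are $C<\infty$ and $\vartheta<1$ with $|Q_n^k-Q_n|+|Q^k-Q|\le C\vartheta^kw$ for all $k$ and all large $n$. This proves the first claim.

Tightness holds because $(\mu_n)$ is tight and $A$ is compact. The remaining claims follow from dominated convergence applied to $\gamma_n(\cdot,\cdot,\mu_n)\wedge1$ and to $p_n(\varphi|\cdot,\cdot,\mu_n)$ for bounded continuous $\varphi$.
\end{proof}

For $R>b/(1-\lambda)$, the set $K_R=\{\mu:\mu(w)\le R\}$ is nonempty, compact and convex. By \eqref{mom} and Lemma~\ref{closed}, $E(G)$ is a compact subset of $K_R$. The map $\mu\mapsto(2^{-k}\mu(\varphi_k))_k$, for a separating sequence of continuous functions with $|\varphi_k|\le1$, embeds $K_R$ affinely in $\ell^2$.

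We use the classical fixed point index \cite[Section 11]{Am}, \cite{GD}. Let $K$ be a compact convex subset of a Banach space, $g:K\to K$ a continuous map, and $U\subset K$ a relatively open set with no fixed point on its boundary. The integer $i(g,U,K)$ has the following properties.
\begin{itemize}
\item It equals $1$ if $U=K$, and $0$ if $U$ contains no fixed point.
\item It is additive over disjoint open subsets of $U$ that together contain all fixed points in $U$.
\item It is invariant under homotopies with no fixed point on the boundary of $U$.
\item (Permanence.) It equals $i(g,U\cap K',K')$ if $K'\subset K$ is closed and convex and contains $g(K)$.
\item If $K$ is finite dimensional and $U$ is open in its affine hull, it is the Brouwer degree of $\mathrm{id}-g$ on $U$.
\end{itemize}

Call a sequence of continuous maps $g_n:K_R\to K_R$ \emph{consistent} with $G$ if $\xi\in F(\mu)$ whenever $\mu_n\to\mu$ and $g_n(\mu_n)\to\xi$ along a subsequence. To construct one, fix $m\in\P(A)$ with full support. For $\tau>0$ let
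\[
\pi_\tau(da|x,\mu)=\frac{(\tau-\gamma(x,a,\mu))_+\,m(da)}{\int(\tau-\gamma(x,a',\mu))_+\,m(da')},\qquad
\Phi^G_\tau(\mu)=\iint p(x,a,\mu)\,\pi_\tau(da|x,\mu)\,\mu(dx).
\]
The map $\Phi^G_\tau$ is continuous and sends $K_R$ into $K_{\lambda R+b}\subset K_R$. By Lemma~\ref{closed}, $(\Phi^{G_n}_{\tau_n})$ is consistent with $G$ whenever $G_n\to G$ and $\tau_n\to0$.

A \emph{block} is a subset $B$ of $E(G)$ that is open and closed in $E(G)$. An open set $U\subset\P(X)$ \emph{isolates} $B$ if $B\subset U$ and $\overline U\cap E(G)=B$.

\begin{lemma}\label{index}
For each block $B$ there is an integer $\ind B$ such that, for every $R>b/(1-\lambda)$, every consistent sequence $(g_n)$ and every $U$ isolating $B$,
\[
i(g_n,U\cap K_R,K_R)=\ind B\quad\text{for all large }n.
\]
The index is additive over disjoint blocks, and $\ind E(G)=1$. In particular, $E(G)\neq\emptyset$.
\end{lemma}

\begin{proof}
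Let $(g_n)$ and $(g_n')$ be consistent. Since $K_R$ is compact and $F(\mu)$ is convex, the fixed points of all maps $tg_n+(1-t)g_n'$, $t\in[0,1]$, lie in any given neighborhood of $E(G)$ for large $n$. They therefore avoid $\partial U$, and the two indices agree by homotopy invariance. Taking $g'_n=g_{n+1}$ shows that the index is eventually constant.

The same localization of fixed points, together with the first two properties of $i$, gives independence of $U$, additivity and $\ind E(G)=1$. Finally, let $R>R'>b/(1-\lambda)$. Applying permanence to $\Phi^G_{1/n}$, we may replace $R$ by $\max(R',\lambda R+b)$. Finitely many such replacements lead to $R'$.
\end{proof}

We also need a standard consequence of Hopf's extension theorem \cite[Chapter 5]{Hir}. That theorem says that, for a compact connected oriented $k$-manifold $D$ with boundary and $k\ge2$, every continuous map $\partial D\to S^{k-1}$ of degree zero extends over $D$.

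\begin{lemma}\label{hopf}
Let $\Omega\subset\R^k$ be open and connected, let $v:\Omega\to\R^k$ be continuous with compact zero set, and let $z\in\Omega$. Then $v$ can be changed on a compact subset of $\Omega$ into a continuous map with no zero other than $z$. If $v$ has degree zero on $\Omega$, the new map can be taken to have no zero at all.
\end{lemma}

\begin{proof}
Take a compact connected smooth domain $D\subset\Omega$ whose interior contains $z$ and the zeros of $v$. For $k=1$, use a piecewise linear function on the interval $D$. For $k\ge2$ and degree zero, extend $v/|v|$ from $\partial D$ by Hopf's theorem, and extend $|v|$ as a positive function. For degree $j\ne0$, define the new map on a small ball around $z$ as the cone over a sphere map of degree $j$. Then apply the previous argument to $D$ minus the open ball.
\end{proof}

\section{Robustness of MFGs}

This section identifies the equilibria that persist along convergent sequences of models. We first explain why a common drift bound is imposed.

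\begin{example}\label{ex}
Let $X=\{0,1,2,\dots\}$ with the discrete metric, $A=[0,1]$, $c=a^2$, $\beta=1/4$ and $w(x)=1+x$. Let $p\equiv\theta$, where $\theta(\{j\})=2^{-j-1}$. Let $p_n$ equal $\theta$ at $x\neq n$ and $\delta_n$ at $x=n$. Then $p_n\to p$ and $p_n(w|\cdot)\to p(w|\cdot)$ continuously, and all these kernels satisfy $p_n(w|\cdot)\le2w$. The nominal model is Lipschitz and strongly convex, and its only equilibrium state-measure is $\theta$. Value iteration converges in every model, to $(Q,\mu)=(a^2,\theta)$ under $p$ and to $(a^2,\delta_n)$ under $p_n$. So the hypotheses of Theorems 2 and 5 of \cite{AS} hold, but $\delta_n\not\to\theta$.
\end{example}

Under Assumption~\ref{A1}, blocks of nonzero index persist, by the usual homotopy argument.

\begin{proposition}\label{persist}
If $G_n\to G$ and $\ind B\neq0$, then every neighborhood of $B$ meets $E(G_n)$ for all large $n$.
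\end{proposition}

\begin{proof}
Otherwise there is a set $U$ isolating $B$ with $\overline U\cap E(G_n)=\emptyset$ along a subsequence. Choose $R$ according to the common constants. For each such $n$, Lemma~\ref{closed} applied to the fixed game $G_n$ gives $\tau_n\le1/n$ for which $\Phi^{G_n}_{\tau_n}$ has no fixed point in $\overline U\cap K_R$. These maps are consistent with $G$, so $\ind B=0$.
\end{proof}

\subsection{The Key Lemma}

To prove a converse, we must remove equilibria by a small change of the model. We will move the dynamics onto a finite grid. For each unwanted $\mu$, we then find a direction $h(\mu)$ in which nearly optimal actions and nearly correct transitions can push the population. The idea of cancelling fixed points of total index zero is due to Hopf and O'Neill \cite{ON}. The work here is to carry out the cancellation within the class of games.

Put $R=(b+1)/(1-\lambda)$, $K=K_R$, and
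\[
d_w(x,y)=d(x,y)+|w(x)-w(y)|,\qquad W_w(q,q')=W_1(q,q')+|q(w)-q'(w)|.
\]
For large $n$, choose $X_n=\{x_1,\dots,x_N\}\subset C_n$ with $N\ge2$ such that the open $d_w$-balls of radius $1/n$ around its points cover $C_n$. We identify $\Delta=\P(X_n)$ with the unit simplex of $\R^N$, with Euclidean norm $|\cdot|$. Its relative interior is $\Delta^\circ$.

An \emph{$n$-quantizer} is a stochastic kernel $\Pi$ from $X$ to $X_n$ such that $\int d_w(y,z)\,\Pi(dz|y)\le2/n$ for $y\in C_n$. Since $w\le n$ on $X_n$, it satisfies
\begin{equation}\label{quant}
\Pi(w|y)\le w(y)+2/n\quad(y\in X),\qquad W_1(q\Pi,q)\le(2+R)/n\quad(q\in K).
\end{equation}
There is a continuous $n$-quantizer $\Pi_n$ with values in $\Delta^\circ$. Indeed, add $X\setminus C_n$ to the first ball, take a partition of unity $(\phi_i)$ subordinate to the resulting cover, and mix $\sum_i\phi_i(y)\delta_{x_i}$ with the uniform law on $X_n$, giving the latter weight $n^{-2}$. We write $\tilde p(x,a,\mu)=p(x,a,\mu)\Pi_n$.

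For any sequence of $n$-quantizers $\Pi^{(n)}$, we have $\Pi^{(n)}(\varphi|\cdot)\to\varphi$ continuously if $\varphi$ is Lipschitz or $\varphi=w$. Dominated convergence then gives
\begin{equation}\label{qconv}
W_w\big(p(y_n,a_n,\mu_n)\Pi^{(n)},\,p(y,a,\mu)\big)\to0\quad\text{whenever }(y_n,a_n,\mu_n)\to(y,a,\mu).
\end{equation}

Fix $\eps\in(0,1)$ and a continuous function $\psi:X\to[0,1]$ with compact support. By \eqref{qconv} and compactness, for all large $n$,
\begin{equation}\label{unif}
\psi(x')\Big[W_w\big(p(x,a,\mu)\Pi,\,p(x',a,\mu)\big)+|\gamma(x,a,\mu)-\gamma(x',a,\mu)|\Big]<\eps/2
\end{equation}
for every $n$-quantizer $\Pi$, all $a\in A$ and $\mu\in K$, and all $x,x'$ with $d(x,x')\le1/n$. We consider only such $n$, and also require $n>\max(3,2/\eps)$.

For $\eta\in K$ and $s\ge\eps$, let $P_i^s(\eta)$ be the set of $q\in\Delta$ such that, for some $a\in A$,
\begin{equation}\label{rows}
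q(w)<\lambda w(x_i)+b+1,\qquad\psi(x_i)\big[W_w(q,p(x_i,a,\eta))+\gamma(x_i,a,\eta)\big]<s.
\end{equation}
These are the transitions from $x_i$ that we allow a perturbed model to use. By \eqref{quant} and \eqref{unif},
\begin{equation}\label{adm}
p(x,a,\eta)\Pi\in P_i^\eps(\eta)\quad\text{if $\Pi$ is an $n$-quantizer, }d_w(x,x_i)\le1/n\text{ and }\gamma(x,a,\eta)\le1/n.
\end{equation}

\begin{lemma}\label{key}
Let $\Gamma\subset E(G)$ be compact and meet every block of nonzero index. For all large $n$ there are $\kappa>0$ and a continuous map $h:\P(X)\to\R^N$ with $|h|\le1$ such that the numbers $\sigma_i(\mu)=\sup\{\langle h(\mu),q\rangle:q\in P_i^{3\eps}(\mu)\}$ satisfy
\begin{equation}\label{push}
\sum_i\mu_i\sigma_i(\mu)\ge\langle h(\mu),\mu\rangle+3\kappa\quad\text{for all }\mu\in\Delta\cap K\text{ with }W_1(\mu,\Gamma)\ge\eps.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
I^s(\eta)=\Big\{\mu\in\Delta:\mu\in\sum_i\mu_i\conv P_i^s(\eta)\Big\},\qquad Z^s=\{\mu\in\Delta^\circ\cap K:\mu\in I^s(\mu)\},\qquad Z=Z^{3\eps}.
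\]
Every $\mu\in I^s(\eta)$ satisfies $\mu(w)<\lambda\mu(w)+b+1$, that is, $\mu(w)<R$.

The set $I^s(\eta)$ is convex. Indeed, let $\mu=\sum_i\mu_iq_i$, $\mu'=\sum_i\mu_i'q_i'$ and $\mu''=t\mu+(1-t)\mu'$. Then $\mu''=\sum_i\mu''_iq_i''$, where $q_i''=(t\mu_iq_i+(1-t)\mu_i'q_i')/\mu_i''$ is a convex combination of $q_i$ and $q_i'$ whenever $\mu_i''>0$.

By uniform continuity on $\operatorname{supp}\psi\times A\times K$, there is $r\in(0,\eps)$, \emph{independent of $n$}, such that
\begin{equation}\label{shift}
I^s(\eta)\subset I^{s+\eps}(\eta')\quad\text{if }\eta,\eta'\in K\text{ and }W_1(\eta,\eta')\le r.
\end{equation}
We take $n>3(1+R)/r$.

\step{1}{Geometry of $Z$}
Let $\mu=\sum_i\mu_iq_i\in Z$ with $q_i\in\conv P_i^{3\eps}(\mu)$. Each $q_i$ is a convex combination of finitely many points satisfying the strict inequalities \eqref{rows}. So there is $t\in(0,1)$ with $(1-t)q_i+t\Delta\subset\conv P_i^{3\eps}(\mu')$ for all $i$ and all $\mu'\in\Delta$ near $\mu$. Hence
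\[
\sum_i\mu_i'\conv P_i^{3\eps}(\mu')\supset(1-t)\sum_i\mu_i'q_i+t\Delta.
\]
Since $\mu\in\Delta^\circ$, the right side contains a fixed neighborhood of $\mu$ when $\mu'$ is close enough to $\mu$. Thus $Z$ is open in the affine hull of $\Delta$, and $\sum_i\mu_i\conv P_i^{3\eps}(\mu)$ is a neighborhood of $\mu$ for each $\mu\in Z$.

Next, let $\mu,\mu'\in Z^{2\eps}$ with $W_1(\mu,\mu')\le r$, and let $\eta$ lie on the segment between them. By \eqref{shift}, both $\mu$ and $\mu'$ belong to $I^{3\eps}(\eta)$. By convexity, so does $\eta$. Therefore the segment lies in $Z$.

\step{2}{Each $\mu\in E(G)$ is within $r/3$ of a point $z(\mu)\in Z^{2\eps}$}
Let $\nu=\mu\otimes\pi$ be an equilibrium, and let $\xi,\xi'$ be two successive states of the corresponding stationary chain. Partition $C_n$ into Borel sets $S_1,\dots,S_N$, with $S_i$ inside the $d_w$-ball of radius $1/n$ around $x_i$. Define the re-entry law $\theta\in\Delta$ by
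\[
\theta_j=\Pr(\xi'\in S_j\mid\xi\notin C_n,\ \xi'\in C_n),
\]
and choose $\theta$ arbitrarily if the conditioning event is null. Let $\Pi$ be the $n$-quantizer equal to $\delta_{x_j}$ on $S_j$ and to $\theta$ outside $C_n$. By stationarity, leaving $C_n$ and entering $C_n$ have the same probability. Hence
\[
\int_{C_n\times A}\big(p(x,a,\mu)\Pi\big)_j\,d\nu=\Pr(\xi\in C_n,\xi'\in S_j)+\theta_j\Pr(\xi\in C_n,\xi'\notin C_n)=\mu(S_j).
\]
By \eqref{adm}, if $\mu(S_i)>0$, the $\nu$-average of $p(x,a,\mu)\Pi$ over $S_i\times A$ lies in $\conv P_i^\eps(\mu)$. So the vector $\bar\mu=(\mu(S_j)/\mu(C_n))_j$ belongs to $I^\eps(\mu)$. Moreover, $W_1(\bar\mu,\mu)\le(1+R)/n<r/3$.

Now pick an optimal action $a_i$ at each $(x_i,\mu)$. The matrix with rows $\tilde p(x_i,a_i,\mu)$ is positive, so its stationary law lies in $\Delta^\circ\cap I^\eps(\mu)$. Mixing a small amount of this law into $\bar\mu$ gives $z(\mu)\in\Delta^\circ\cap I^\eps(\mu)$ with $W_1(z(\mu),\mu)<r/3$. By \eqref{shift}, $z(\mu)\in Z^{2\eps}$.

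\step{3}{Cancellation of fixed points}
Call two points of $E(G)$ equivalent if they are joined by a finite chain in $E(G)$ with steps of length at most $r/3$. The classes are finitely many blocks $B_1,\dots,B_l$. Their open $r/6$-neighborhoods $U_1,\dots,U_l$ are disjoint and isolate them. None of these sets depends on $n$.

Let $g_n(\mu)=\Phi^G_{1/n}(\mu)\Pi_n$. By \eqref{quant}, $g_n$ maps $K$ into $\Delta^\circ\cap K$, and $(g_n)$ is consistent with $G$. For large $n$, all its fixed points lie in $\bigcup_jU_j$, and $i(g_n,U_j\cap K,K)=\ind B_j$. By \eqref{adm},
\begin{equation}\label{sel}
g_n(\mu)\in\sum_i\mu_i\conv P_i^\eps(\mu)\qquad(\mu\in\Delta\cap K),
\end{equation}
so the fixed points lie in $Z^\eps$.

A fixed point in $U_j$ is within $r/2$ of $z(\mu)$ for some $\mu\in B_j$. Also, $W_1(z(\mu),z(\mu'))\le r$ if $W_1(\mu,\mu')\le r/3$. By Step 1, the fixed points in $U_j$ and the points $z(\mu)$, $\mu\in B_j$, all lie in one connected component $\Omega_j$ of $Z$.

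Let $\Omega$ be one of these components. By permanence and additivity, the degree of $\mathrm{id}-g_n$ on $\Omega$ is $\sum_{j:\Omega_j=\Omega}\ind B_j$. If this sum is nonzero, one of the blocks in it has nonzero index and so contains a point $\mu\in\Gamma$. Then $\Omega$ contains the point $z(\mu)$, which is within $r/3$ of $\Gamma$.

Apply Lemma~\ref{hopf} to $g_n-\mathrm{id}$ in each such $\Omega$. We obtain a continuous vector field $h$ on $\Delta\cap K$, parallel to $\Delta$, that equals $g_n-\mathrm{id}$ outside $Z$ and vanishes only within $r/3$ of $\Gamma$. Multiply $h$ by a positive constant so that $|h|\le1$, and extend it continuously to $\P(X)$ with the same bound.

\step{4}{The inequality}
Let $\mu\in\Delta\cap K$ with $W_1(\mu,\Gamma)\ge\eps$, so that $h(\mu)\ne0$. The set $\sum_i\mu_i\conv P_i^{3\eps}(\mu)$ contains $\mu+th(\mu)$ for some $t>0$. This follows from Step 1 if $\mu\in Z$, and from \eqref{sel} otherwise. Hence $\sum_i\mu_i\sigma_i(\mu)-\langle h(\mu),\mu\rangle>0$. The left side is lower semicontinuous in $\mu$, because the inequalities \eqref{rows} are strict. Compactness gives \eqref{push}.
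\end{proof}

The next lemma reduces our task to making the agents follow the direction $h$.

\begin{lemma}\label{glue}
In the setting of Lemma~\ref{key}, let $G'=(p',c',\beta)$ satisfy Assumption~\ref{A1} with drift constants $\lambda$ and $b+1$, and let $p'$ take values in $\Delta$. Suppose that
\begin{equation}\label{follow}
\langle h(\mu),p'(x_i,a,\mu)\rangle\ge\sigma_i(\mu)-2\kappa
\end{equation}
whenever $\mu\in\Delta\cap K$ and $a$ is optimal for $G'$ at $(x_i,\mu)$. Put $t(\mu)=(1-W_1(\mu,\Gamma)/\eps)_+$ and $G''=(tp+(1-t)p',\ tc+(1-t)c',\ \beta)$. Then
\[
\Gamma\subset E(G'')\subset\{\mu:W_1(\mu,\Gamma)<\eps\}.
\]
\end{lemma}

\begin{proof}
Whether $\mu$ is an equilibrium state-measure depends only on the data evaluated at $\mu$. Since $G''=G$ on $\Gamma$, the first inclusion holds. If $\mu\in E(G'')$ and $W_1(\mu,\Gamma)\ge\eps$, then $\mu\in E(G')$, so $\mu\in\Delta\cap K$ by \eqref{mom}. Integrating \eqref{follow} against $\mu\otimes\pi$ and using invariance gives $\langle h(\mu),\mu\rangle\ge\sum_i\mu_i\sigma_i(\mu)-2\kappa$. This contradicts \eqref{push}.
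\end{proof}

\subsection{Characterization of Robust Equilibria}

If $G_k\to G$, the sets $E(G_k)$ are nonempty compact subsets of one compact set. They therefore have subsequences that converge in the Hausdorff metric. Our main theorem identifies the possible limits.

\begin{theorem}\label{main}
Let $G$ satisfy Assumption~\ref{A1}, and let $\Gamma\subset\P(X)$ be nonempty and compact. The following are equivalent.
\begin{itemize}
\item[i)] There are games $G_k\to G$ such that $E(G_k)\to\Gamma$ in the Hausdorff metric.
\item[ii)] $\Gamma\subset E(G)$, and $\Gamma$ meets every block of nonzero index.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{closed} and Proposition~\ref{persist} show that (i) implies (ii). Assume (ii). For $k\ge2$, apply Lemma~\ref{key} with $\eps=1/k$, $\psi=\min\{1,(k+1-w)_+\}$ and some $n\ge k$.

\step{1}{The dynamics}
Let $p'(x,a,\mu)$ be the maximizer of $\langle h(\mu),q\rangle-\kappa|q|^2$ over all $q\in\Delta$ with
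\begin{equation}\label{feas}
q(w)\le\lambda w(x)+b+1,\qquad\psi(x)\,W_w(q,\tilde p(x,a,\mu))\le4\eps.
\end{equation}
These constraints are jointly continuous and convex in $q$, and $q=\tilde p(x,a,\mu)$ satisfies them strictly. So the feasible set varies continuously with $(x,a,\mu)$. The objective is strictly concave, and Berge's maximum theorem shows that $p'$ is well defined and continuous. Put $u(x,a,\mu)=\langle h(\mu),p'(x,a,\mu)\rangle$, so that $|u|\le1$.

\step{2}{The cost}
Define
\[
Q'=V+(\psi\gamma-3\eps)_+-\eps u,\qquad V'=\min_aQ',\qquad c'=Q'-\beta p'(V'|\cdot).
\]
We have $V-\eps\le Q'\le Q+\eps$, and hence $|V'-V|\le\eps$. So $G'=(p',c',\beta)$ satisfies Assumption~\ref{A1} with constants $M'$, $\lambda$ and $b+1$, where $M'\ge M$ does not depend on $k$. By construction $Q'$ solves the Bellman equation of $G'$, so it is the $Q$-function of $G'$.

To check \eqref{follow}, let $a$ minimize $Q'(x_i,\cdot,\mu)$. Let $q\in P_i^{3\eps}(\mu)$, and let $a'$ be an action for which \eqref{rows} holds. The term $(\psi\gamma-3\eps)_+$ vanishes at $a'$, so $Q'(x_i,a,\mu)\le Q'(x_i,a',\mu)$ implies $u(x_i,a,\mu)\ge u(x_i,a',\mu)$. By \eqref{unif}, $q$ satisfies \eqref{feas} at $(x_i,a',\mu)$. Since $|q|\le1$, this gives $u(x_i,a',\mu)\ge\langle h(\mu),q\rangle-\kappa$. Taking the supremum over $q$ proves \eqref{follow}.

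\step{3}{Convergence}
Let $k\to\infty$. Along any convergent sequence of states, $\psi=1$ eventually. Where $\psi=1$, we have $W_w(p',\tilde p)\le4\eps$ and $|Q'-Q|\le4\eps$. Together with \eqref{qconv}, this shows that $p'$, $p'(w|\cdot)$, $Q'$ and $V'$ converge continuously to their nominal counterparts. By dominated convergence, $c'\to Q-\beta p(V|\cdot)=c$ continuously. Thus $G'\to G$. The games $G_k=G''$ of Lemma~\ref{glue} then also converge to $G$, and $E(G_k)$ is within Hausdorff distance $1/k$ of $\Gamma$.
\end{proof}

\begin{definition}
A nonempty closed set $Y\subset E(G)$ is \emph{robust} if, for every sequence $G_k\to G$, there are $\mu_k\in E(G_k)$ with $W_1(\mu_k,Y)\to0$.
\end{definition}

\begin{corollary}\label{cor}
Let $G$ satisfy Assumption~\ref{A1}.
\begin{itemize}
\item[a)] $Y$ is robust if and only if every neighborhood of $Y$ contains a block of nonzero index. In particular, an isolated point of $E(G)$ is robust if and only if its index is nonzero.
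\item[b)] $E(G_k)\to E(G)$ for every sequence $G_k\to G$ if and only if every nonempty relatively open subset of $E(G)$ contains a block of nonzero index.
\item[c)] Some connected component of $E(G)$ is robust.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency in (a) is Proposition~\ref{persist}. Under the condition in (b), Theorem~\ref{main} shows that every subsequential limit of $E(G_k)$ is dense in $E(G)$, and so equals it. For necessity in (a) and (b), let $U$ be an open set containing no block of nonzero index. Then $\Gamma=E(G)\setminus U$ meets every such block, including $E(G)$ itself. By Theorem~\ref{main}, $E(G_k)\to\Gamma$ for some $G_k\to G$.

For (c), divide $E(G)$ into classes joined by chains with steps at most $1/k$. By additivity we can choose a decreasing sequence of classes $B_k$ of nonzero index. Since $E(G)$ is compact, $\bigcap_kB_k$ is a connected component, and each of its neighborhoods contains some $B_k$.
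\end{proof}

Part (c) is the analogue of Kinoshita's theorem on essential components \cite{Kin}.

\begin{remark}
Suppose that $(\pi_k,\mu_k)$ are equilibria of $G_k$ and $\mu_k\to\mu$. By Lemma~\ref{closed}, the $Q$-functions converge, and every accumulation point of $\mu_k\otimes\pi_k$ is an equilibrium of $G$. If the nominal optimal action is unique, $\mu_k\otimes\pi_k$ therefore converges. When $E(G)$ is a single point, this is the conclusion of \cite[Theorem 2]{AS}, with no Lipschitz condition and no assumption on value iteration. Corollary~\ref{cor} also covers equilibria that repel value iteration. For instance, take $X=\{0,1\}$, a single action, and $p(\{1\}|x,\mu)=\varphi(\mu(\{1\}))$. An isolated interior fixed point of $\varphi$ is robust exactly when the graph of $\varphi$ crosses the diagonal there, in either direction.
\end{remark}

\subsection{Perturbations of the Dynamics Alone}

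Perturbations of the cost cannot be dispensed with in Theorem~\ref{main}. If $X=A=\{0,1\}$, $c=0$ and $p=\delta_a$, then all policies remain optimal under any $p_k\to p$, so $E(G_k)\to\P(X)$. Yet $E(G)=\P(X)$ is connected, so every singleton satisfies (ii). We now show that perturbing the dynamics is enough for the strongly convex games of \cite{AS} on compact spaces.

\begin{assumption}\label{A2}
The space $X$ is compact, $A$ is a compact convex subset of a Euclidean space, and $c$ and $p$ are continuous. There are constants $\rho,L>0$ such that:
\begin{itemize}
\item[a)] $c(x,\cdot,\mu)$ and $Q(x,\cdot,\mu)$ are $\rho$-strongly convex.
\item[b)] $|p(\varphi|x,a,\mu)-p(\varphi|x,a',\mu)|\le L\|\varphi\|_\infty\|a-a'\|$ for every bounded Borel $\varphi$.
\item[c)] $Q$ and $p$ are $L$-Lipschitz in $x$, the latter in $W_1$, and $a\mapsto Q(x,a,\mu)-Q(x',a,\mu)$ is $L\,d(x,x')$-Lipschitz.
\end{itemize}
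\end{assumption}

For compact $X$, these conditions follow from \cite[Assumption 1]{AS} with positive constants. Its convexity condition, applied to the $Q$-functions $0$ and $Q(\cdot,\cdot,\mu)$, gives (a). Its gradient condition, applied to $0$ and to small nonnegative Lipschitz functions of the state, gives (b) by linearity and approximation. Its Lipschitz bounds in the state give (c).

Under (a), the optimal action $f(x,\mu)$ is unique and continuous. Since $d\le1$, parts (a) and (b) give
\begin{equation}\label{growth}
\gamma(x,a,\mu)\ge\tfrac\rho2\|a-f(x,\mu)\|^2,\qquad W_1\big(p(x,a,\mu),p(x,a',\mu)\big)\le L\|a-a'\|.
\end{equation}

\begin{theorem}\label{dyn}
Under Assumption~\ref{A2}(a),(b), the games in Theorem~\ref{main}(i) can be taken of the form $G_k=(p_k,c,\beta)$. Consequently, Corollary~\ref{cor} remains true when only the transition probability is perturbed.
\end{theorem}

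\begin{proof}
Let $\Gamma$ satisfy (ii), and fix $\delta\in(0,1)$. We suppress the arguments $(x,\mu)$; all estimates are uniform in them. The idea is to attach the desired transition to an action slightly cheaper than $f$, so that the agents choose it voluntarily.

\step{1}{A cheaper action}
For $\zeta>0$ put $\bar c=\max\{c(f)-\zeta,\min_ac\}$. The cost is nonincreasing along the segment from $f$ to the minimizer of $c$. So this segment contains a point $\bar a$ with $c(\bar a)=\bar c$, and strong convexity gives $\frac\rho2\|\bar a-f\|^2\le\zeta$. Fix $\zeta\le\delta/2$ so small that $\gamma(\bar a)\le\delta$ and $L^2\zeta\le\rho(1-\beta)^2/2$. Then $\bar a$ belongs to
\[
J=\{a:\gamma(a)\le\delta,\ c(a)\ge\bar c\}.
\]
Let $\bar V$ be the continuous solution of $\bar V=\bar c+\beta p(\bar V|f)$. Comparing with $V=c(f)+\beta p(V|f)$ gives $\|\bar V-V\|_\infty\le\zeta/(1-\beta)$. By Assumption~\ref{A2}(b) and \eqref{growth},
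\begin{align*}
c(a)+\beta p(\bar V|a)-\bar V&=\gamma(a)+c(f)-\bar c+\beta\big[p(\bar V-V|a)-p(\bar V-V|f)\big]\\
&\ge\tfrac12\gamma(a)+c(f)-\bar c+\tfrac\rho4\|a-f\|^2-\tfrac{L\zeta}{1-\beta}\|a-f\|\\
&\ge\tfrac12\gamma(a)+c(f)-\bar c-\zeta/2.
\end{align*}
If $a\notin J$, then either $\gamma(a)>2\zeta$, or $c(a)<\bar c$ and hence $c(f)-\bar c=\zeta$. Therefore
\begin{equation}\label{margin}
c(a)+\beta p(\bar V|a)-\bar V\ge\zeta/2\qquad(a\notin J).
\end{equation}

\step{2}{The dynamics}
Apply Lemma~\ref{key} with $\psi\equiv1$ and a small $\eps\le\delta$, and put $\eps'=4\eps+L\sqrt{6\eps/\rho}$. By \eqref{unif} and \eqref{growth}, each $q\in P_i^{3\eps}(\mu)$ is within $\eps'$ of $\tilde p(x_i,f(x_i,\mu),\mu)$. Let $q^*$ maximize $\langle h,q\rangle-\kappa|q|^2$ over $\{q\in\Delta:W_1(q,\tilde p(f))\le\eps'\}$. As before, $q^*$ is continuous in $(x,\mu)$, and $\langle h,q^*\rangle\ge\sigma_i-\kappa$ at $x_i$. With $\tau=\min\{\eps,\kappa\zeta/8\}$, define
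\[
\chi=\min\big\{1,\ (2-\gamma/\delta)_+,\ (1+(c-\bar c)/\tau)_+\big\},\qquad p'=\chi q^*+(1-\chi)\tilde p.
\]
We have $\chi=1$ exactly on $J$. Also, $\chi>0$ implies $\gamma<2\delta$ and $c>\bar c-\tau$. In particular,
\begin{equation}\label{near}
W_1(p',p)\le\eps+\eps'+2L\sqrt{\delta/\rho}.
\end{equation}

\step{3}{Optimal actions in $G'=(p',c,\beta)$}
As $\eps\to0$, we have $\tilde p\to p$ and $q^*\to p(f)$ uniformly, while $\bar V$ and $\zeta$ stay fixed. Hence
\[
e=\sup|\tilde p(\bar V|a)-p(\bar V|a)|+\sup|q^*(\bar V)-p(\bar V|f)|\to0.
\]
Take $\eps$ so small that $e+\eps\le(1-\beta)\zeta/16$. For continuous $v$ with $\|v-\bar V\|_\infty\le\zeta/16$, put $\ell_v=\bar c+\beta q^*(v)$. By \eqref{margin}, $c(a)+\beta\tilde p(v|a)-\ell_v\ge\zeta/2-e-\zeta/8\ge\zeta/4$ for $a\notin J$. Thus, for every $a$,
\begin{equation}\label{choice}
\begin{split}
c(a)+\beta p'(v|a)-\ell_v&=\chi(a)\big(c(a)-\bar c\big)+(1-\chi(a))\big[c(a)+\beta\tilde p(v|a)-\ell_v\big]\\
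&\ge-\tau+(1-\chi(a))\zeta/4,
\end{split}
\end{equation}
and the left side vanishes at $a=\bar a$.

First take $v=\bar V$. Since $|\ell_{\bar V}-\bar V|\le e$, the Bellman operator of $G'$ moves $\bar V$ by at most $e+\tau$. So the value function $V'$ of $G'$ satisfies $\|V'-\bar V\|_\infty\le\zeta/16$. We may therefore take $v=V'$ in \eqref{choice}. This shows that every optimal action of $G'$ has $1-\chi\le4\tau/\zeta\le\kappa/2$. For such an action at $x_i$,
\[
\langle h,p'\rangle\ge\langle h,q^*\rangle-2(1-\chi)\ge\sigma_i-2\kappa,
\]
which is \eqref{follow}. The game $G''$ of Lemma~\ref{glue} has cost $c$, and $E(G'')$ is within Hausdorff distance $\delta$ of $\Gamma$. By \eqref{near}, $G''\to G$ as $\delta\to0$.
\end{proof}

\section{An Application: Quantization and Error Bounds in Compact State Spaces}\label{secq}

In this section $X$ is compact. We recall the quantized games of \cite{AS}. Let $X_n=\{x_1,\dots,x_N\}$ be a finite set with a Borel nearest-point map $T_n:X\to X_n$ such that $d(x,T_nx)<1/n$. Let $S_i=T_n^{-1}(x_i)$, and let $m_i$ be a probability measure on $S_i$. The game $G_n$ on $X_n$ has discount factor $\beta$ and
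\[
c_n(x_i,a,\mu)=\int c(z,a,\mu)\,m_i(dz),\qquad p_n(\{x_j\}|x_i,a,\mu)=\int p(S_j|z,a,\mu)\,m_i(dz).
\]
We assume throughout that $p_n$ is continuous in $(a,\mu)\in A\times\P(X)$. This holds if $p$ is setwise continuous in $(a,\mu)$, and in particular under the total variation bounds of \cite[Assumption 2]{AS}.

\begin{theorem}\label{qthm}
Let $X$ be compact and let $c$, $p$ and the $p_n$ be continuous. Every accumulation point of a sequence $\mu_n\in E(G_n)$ lies in $E(G)$. Every neighborhood of a block of nonzero index meets $E(G_n)$ for all large $n$.
\end{theorem}

\begin{proof}
From the open ball of radius $1/n$ around each $x_i$, delete the other grid points. Let $(\phi_i)$ be a partition of unity subordinate to these sets, so that $\phi_i(x_i)=1$. Extend the game to $X$ by $\sum_i\phi_i(x)c_n(x_i,a,\mu)$ and $\sum_i\phi_i(x)p_n(x_i,a,\mu)$. The extended games are continuous and converge uniformly to $G$. Their transitions are supported on $X_n$, where they agree with $G_n$, so their equilibrium state-measures are those of $G_n$. Now apply Lemma~\ref{closed} and Proposition~\ref{persist}.
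\end{proof}

We turn to rates. Under Assumption~\ref{A2}, $E(G)$ is the set of fixed points of
\[
\Phi(\mu)=\int p(x,f(x,\mu),\mu)\,\mu(dx).
\]
A block $B$ satisfies an \emph{error bound} on an open set $U\supset B$ if, for some constant $C_0$,
\begin{equation}\label{eb}
W_1(\mu,B)\le C_0\,W_1(\mu,\Phi(\mu))\qquad(\mu\in U).
\end{equation}
Under the hypotheses of \cite[Theorem 1]{AS}, $\Phi$ is a contraction by \cite[Lemma 3]{AS}. The unique equilibrium state-measure then satisfies \eqref{eb} on $U=\P(X)$.

\begin{theorem}\label{rates}
Suppose that Assumption~\ref{A2} holds and that a block $B$ of nonzero index satisfies \eqref{eb}. There is a constant $C$ with the following properties.
\begin{itemize}
\item[a)] Let $G'=(p',c',\beta)$ be continuous, with $|c'-c|\le\delta$ and $W_1(p',p)\le\delta$ everywhere. If $\delta$ is small enough, $E(G')\cap U$ is nonempty and lies within $C\sqrt\delta$ of $B$.
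\item[b)] For the continuous quantized games above and large $n$, $E(G_n)\cap U$ is nonempty and lies within $C/n$ of $B$.
\end{itemize}
Neither order can be improved, even when $\Phi$ is constant.
\end{theorem}

\begin{proof}
Nonemptiness follows from Proposition~\ref{persist} and Theorem~\ref{qthm}. By \eqref{eb}, it remains to bound $W_1(\mu,\Phi(\mu))$ for a perturbed equilibrium state-measure $\mu$. We suppress $\mu$ from the notation.

\step{1}{General perturbations}
Since $V$ is $L$-Lipschitz, the two Bellman equations give $\|Q'-Q\|_\infty\le e:=(1+L)\delta/(1-\beta)$. An optimal action of $G'$ therefore has $\gamma\le2e$. By \eqref{growth}, it is within $2\sqrt{e/\rho}$ of $f$, and so $W_1(\mu,\Phi(\mu))\le\delta+2L\sqrt{e/\rho}$.

\step{2}{Quantization}
Put $v=V_n\circ T_n-V$. Then
\[
D_i(a):=Q_n(x_i,a)-Q(x_i,a)=\int\big[Q(z,a)-Q(x_i,a)+\beta p(v|z,a)\big]\,m_i(dz).
\]
This gives $\|v\|_\infty\le2L/n+\beta\|v\|_\infty$. By Assumption~\ref{A2}(b),(c), $D_i$ is Lipschitz with constant $\Lambda=L/n+L\|v\|_\infty=O(1/n)$. We now use the standard estimate for Lipschitz perturbations of a function with quadratic growth \cite[Proposition 4.32]{BS}. If $a$ minimizes $Q_n(x_i,\cdot)$, then
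\[
\tfrac\rho2\|a-f(x_i)\|^2\le\gamma(x_i,a)\le D_i(f(x_i))-D_i(a)\le\Lambda\|a-f(x_i)\|.
\]
Also, $W_1(p_n(x_i,a),p(x_i,a))\le(1+L)/n$. Hence $W_1(\mu,\Phi(\mu))\le(1+L)/n+2L\Lambda/\rho$.

\step{3}{Sharpness}
For (a), take $X=\{0,1\}$, $A=[-1,1]$, $\beta=1/2$, and
\[
c=c'=1+x+\frac{a^2}2-\frac a{20},\qquad p(\{1\}|a)=\frac12+\frac a{10},\qquad p'(\{1\}|a)=p(\{1\}|a)-\delta\sin\frac a{\sqrt\delta}.
\]
In both games the values of the two states differ by $1$. Up to constants, $Q=x+a^2/2$ and $Q'=x+a^2/2-\frac\delta2\sin(a/\sqrt\delta)$, and both are strongly convex. The optimal actions are $0$ and $t\sqrt\delta$, where $t>0$ solves $2t=\cos t$. The equilibrium masses of state $1$ therefore differ by $t\sqrt\delta/10+O(\delta)$.

For (b), take $X=A=[0,1]$, $c=a^2$, and $p$ equal to Lebesgue measure, which is then the equilibrium state-measure. Let $X_n$ consist of the midpoints of $n$ equal intervals. Every measure on $X_n$ is at distance at least $\int_0^1d(x,X_n)\,dx=1/(4n)$ from Lebesgue measure.
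\end{proof}

\section{Conclusion}

For continuous discounted MFGs with common growth and drift bounds, the fixed point index determines all possible limits of equilibrium sets under model perturbations. It gives a necessary and sufficient condition for robustness, of which uniqueness is the simplest instance. For compact, strongly convex games with transitions that are Lipschitz in the action in total variation, the same condition governs errors in the dynamics alone. With Lipschitz dependence on the state and a local error bound, we also found the sharp orders of the perturbation and quantization errors. We do not know whether Theorem~\ref{dyn} extends to noncompact state spaces.

\begin{thebibliography}{99}\small
\bibitem{AJW} S. Adlakha, R. Johari and G. Y. Weintraub. Equilibria of dynamic games with many players: existence, approximation, and market structure. \emph{J. Econom. Theory} 156:269--316, 2015.
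\bibitem{Am} H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. \emph{SIAM Rev.} 18:620--709, 1976.
\bibitem{AKS} B. Anahtarc{\i}, C. D. Kar{\i}ks{\i}z and N. Saldi. Value iteration algorithm for mean-field games. \emph{Systems Control Lett.} 143:104744, 2020.
\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar and N. Saldi. Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria. arXiv:2509.01039.
\bibitem{AS} U. Ayd{\i}n and N. Saldi. Robustness and approximation of discrete-time mean-field games under discounted cost criterion. arXiv:2310.10828, 2023. Journal version: \emph{Math. Oper. Res.}, doi:10.1287/moor.2023.0316.
\bibitem{BLS} J. Berry, O. Ley and F. J. Silva. Approximation and perturbations of stable solutions to a stationary mean field game system. arXiv:2402.16377.
\bibitem{BS} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
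\bibitem{BN} A. Bressan and K. T. Nguyen. Generic properties of first order mean field games. arXiv:2210.14643.
\bibitem{GLP} S. Govindan, R. Laraki and L. Pahl. O'Neill's theorem for games. arXiv:2312.03392.
\bibitem{GW} S. Govindan and R. Wilson. Essential equilibria. \emph{Proc. Natl. Acad. Sci. USA} 102:15706--15711, 2005.
\bibitem{GD} A. Granas and J. Dugundji. \emph{Fixed Point Theory}. Springer, 2003.
\bibitem{HH} E. Hauk and S. Hurkens. On forward induction and evolutionary and strategic stability. \emph{J. Econom. Theory} 106:66--90, 2002.
\bibitem{Hir} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6:221--252, 2006.
\bibitem{JR} B. Jovanovic and R. W. Rosenthal. Anonymous sequential games. \emph{J. Math. Econom.} 17:77--87, 1988.
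\bibitem{KY} A. D. Kara and S. Y\"uksel. Robustness to incorrect system models in stochastic control. \emph{SIAM J. Control Optim.} 58:1144--1182, 2020.
\bibitem{Kin} S. Kinoshita. On essential components of the set of fixed points. \emph{Osaka Math. J.} 4:19--22, 1952.
\bibitem{Lan} H.-J. Langen. Convergence of dynamic programming models. \emph{Math. Oper. Res.} 6:493--512, 1981.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2:229--260, 2007.
\bibitem{LZZZ} Z. Liang, Z. Zhou, Y. Zhuang and B. Zou. Mean-field games under model uncertainty. arXiv:2601.12226.
\bibitem{Neu} B. A. Neumann. Essential stationary equilibria of mean field games with finite state and action space. arXiv:2010.09385.
\bibitem{ON} B. O'Neill. Essential sets and fixed points. \emph{Amer. J. Math.} 75:497--509, 1953.
\bibitem{Pahl} L. Pahl. Index and robustness of mixed equilibria: an algebraic approach. arXiv:2603.04298.
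\bibitem{Ritz} K. Ritzberger. The theory of normal form games from the differentiable viewpoint. \emph{Internat. J. Game Theory} 23:207--236, 1994.
\bibitem{SBR} N. Saldi, T. Ba\c{s}ar and M. Raginsky. Markov--Nash equilibria in mean-field games with discounted cost. \emph{SIAM J. Control Optim.} 56:4256--4287, 2018.
\bibitem{Ser} R. Serfozo. Convergence of Lebesgue integrals with varying measures. \emph{Sankhy\=a Ser. A} 44:380--402, 1982.
\bibitem{Wang} Y. Wang. Stationary robust mean-field games under model mismatches. arXiv:2606.22579.
\end{thebibliography}

\end{document}
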